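# The Neural Tangent Margin Is Necessary for Coupled Initialization – An Every Case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU network whose neurons start in identical pairs can be trained at width $O(\gamma^{-2}\log n)$, where $\gamma$ is the margin of the data under the Neural Tangent Kernel [Munteanu, Omlor, Song and Woodruff, ICML 2022]. The known lower bounds in terms of $\gamma$ concern specially built data sets. We ask for a converse that holds for every data set: does success at small width force a large margin? For $\gamma$ itself the answer is no. It becomes yes for the margin $\gamma_\star$ obtained by optimizing over a linear preconditioner. If $m$ pairs suffice for a labeled set of $\delta$-separated points in $\mathbb R^d$, with weights of any size, then $\gamma_\star\ge(2dm)^{-O(1/\delta^2)}$, and the order of the exponent is best possible. Conversely, $O(\gamma_\star^{-2}\log n)$ pairs always suffice. For every labeling of points with sufficiently small constant inner products, $\gamma_\star^{-2+\varepsilon}/\mathrm{poly}(d)$ pairs are needed, so the quadratic rate is tight instance by instance.

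## 1 Introduction

The Neural Tangent Kernel (NTK) explains why gradient descent succeeds on some very narrow networks. Ji and Telgarsky (2020) proved that width $O(\gamma^{-8}\log n)$ suffices for $n$ points with NTK margin $\gamma$. Munteanu et al. (2022) reduced this to $O(\gamma^{-2}\log n)$ using coupled initialization. Their network starts at the zero function, so its weights can be scaled up until no activation changes during training. Training then succeeds exactly when the tangent features at initialization are linearly separable.

The margin enters these results as a sufficient condition. Each paper also exhibits a data set that needs width polynomial in $1/\gamma$. Such examples say nothing about a given data set, on which a few neurons might succeed despite a tiny margin. The obvious attempt at a converse fails: separability puts no bound on the weights, and a separator may rely on cancellations that only work for the neurons actually drawn. Adapting to the neurons does help. In the plane, Munteanu et al. (2022) use it to improve $\gamma^{-2}$ to $\gamma^{-1}$.

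We therefore ask: *if a narrow coupled network can be trained on a data set, must that data set have a large margin?*

One correction is unavoidable. A tangent feature is a gate times a linear function, and separability does not depend on the coordinates in which the linear function is written. We define $\gamma_\star$ as the best margin over all such coordinates. For separated inputs we show that no other correction is needed: the required width and $1/\gamma_\star$ are polynomially related, up to the dimension and $\log n$. We determine how the exponent depends on the separation. We also show that it tends to $2$ as the inputs become nearly orthogonal.

### 1.1 Related Work

**Width bounds under a margin assumption.** The assumption appears in Nitanda et al. (2019) and Ji and Telgarsky (2020). Coupled initialization was used by Daniely (2020). Rescaling a model with zero initial output to make training linear is studied by Chizat et al. (2019). The closest lower bounds to ours are for noisy XOR (Ji and Telgarsky, 2020) and for alternating points on a circle (Munteanu et al., 2022). Both locate four points that no gate distinguishes.

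**Separation by random layers.** Dirksen et al. (2022), Ghosal et al. (2022) and Liu and Yang (2026) give sufficient widths in terms of the geometry of the two classes. The last work also proves matching lower bounds for one family of cones. Bubeck et al. (2020) memorize well-dispersed data with tangent features. These results give no lower bound for an arbitrary given labeling.

**Dimension versus margin.** A large margin yields a low-dimensional representation by random projection (see Ben-David et al., 2002). For general feature maps the converse fails exponentially (Buhrman et al., 2007; Sherstov, 2008). Kamath et al. (2020) prove dimension lower bounds for classes of targets under squared loss, and identify a barrier to doing so for classification. Ghorbani et al. (2021) treat fixed targets under squared loss and the uniform distribution. We treat one fixed labeling of arbitrary separated points, and only require correct signs.

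**Techniques.** Turning a sign representation into a margin by a linear map is the idea of Forster (2002). We use the related position of Lewis (1978). Our main estimate is a Kashin-type inequality, in the spirit of Guédon et al. (2008). Its proof uses the moment argument of Rudin (1960), and Maurey's empirical method as in Rudelson and Vershynin (2008).

**Roadmap.** Section 2 defines the critical width and the margins. Section 3 states the results, Section 4 explains the proofs, and Section 5 lists what remains open. Complete proofs are in Appendices A–G.

## 2 Problem Formulation and Initialization Scheme

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{-1,1\}$. They are *$\delta$-separated* if $\|x_i\pm x_j\|\ge\delta$ for all $i\ne j$, where $0<\delta\le\sqrt2$. Equivalently, they are *$\theta$-dispersed* for $\theta=1-\delta^2/2$, meaning $|\langle x_i,x_j\rangle|\le\theta$ for all $i\neq j$.

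Throughout, $w\sim\mathcal N(0,I_d)$, $h_i(w)=\mathbf 1[\langle w,x_i\rangle>0]$, and $\|v\|_{L^2}^2=\mathbb E\|v(w)\|^2$. Unless stated otherwise, $C,c>0$ are absolute constants that may change from line to line.

**Definition 2.1 (Coupled initialization).** With $\phi(t)=\max\{t,0\}$, the network with $m$ pairs is
$$x\mapsto\frac1{\sqrt{2m}}\sum_{s=1}^m\big(\phi(\langle w_s^+,x\rangle)-\phi(\langle w_s^-,x\rangle)\big).$$
It starts from $w_s^+=w_s^-=\beta w_s$, where $w_1,\dots,w_m$ are independent copies of $w$ and $\beta>0$.

**Definition 2.2 (Critical width).** The vectors $w_1,\dots,w_m$ *separate* the data if there are $u_1,\dots,u_m\in\mathbb R^d$ with
$$y_i\sum_{s=1}^m\langle u_s,x_i\rangle h_i(w_s)>0\quad\text{for all }i.\tag{1}$$
The critical width $m^*$ is the least $m$ for which this has probability at least $1/2$.

To see the connection with training, run gradient descent with step size $1$ on the average logistic loss. Each weight moves by at most $1$ per step. If $\beta\min_{s,i}|\langle w_s,x_i\rangle|>t$, no gate changes in the first $t$ steps, and the outputs are those of logistic regression on the tangent features, started at zero. This is the regime of Munteanu et al. (2022).

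If (1) has no solution, every such iterate makes an error. If it has one, the logistic regression objective is smooth and convex with infimum zero, so gradient descent drives it to zero. Hence $m^*$ is the number of pairs that this training method needs.

### 2.1 Margins

The margin of the earlier work is
$$\gamma=\max_{v:\ \sup_w\|v(w)\|\le1}\ \min_i\ y_i\,\mathbb E\big[\langle v(w),x_i\rangle h_i(w)\big].$$

**Definition 2.3 (Preconditioned margin).** For invertible $A\in\mathbb R^{d\times d}$ let
$$\gamma_A=\max_{\|v\|_{L^2}\le1}\ \min_i\ y_i\,\mathbb E\Big[\Big\langle v(w),\frac{Ax_i}{\|Ax_i\|}\Big\rangle h_i(w)\Big],\qquad\gamma_\star=\sup_A\gamma_A.$$

The matrix $A$ does not act on the gates. The value $\gamma_I$ is the usual kernel margin, and $\gamma_I^2\le\gamma\le\gamma_I\le\gamma_\star$, where the first inequality is from Ji and Telgarsky (2020, Section 5).

## 3 Our Results

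Table 1 compares our bounds with the earlier ones.

| Reference | Applies to | Critical width |
|---|---|---|
| Munteanu et al. (2022) | every data set | $O(\gamma^{-2}\log n)$ |
| Theorem 3.1 | every data set | $O(\gamma_\star^{-2}\log n)$ |
| Ji and Telgarsky (2020) | one family | $\Omega(\gamma^{-1/2})$ |
| Munteanu et al. (2022) | one family | $\Omega(\gamma^{-1}\log n)$ |
| Theorem 3.2 | every $\delta$-separated data set | $\ge\gamma_\star^{-c\delta^2}/(2d)$ |
| Theorem 3.4 | every $\theta(\varepsilon)$-dispersed data set | $\ge\gamma_\star^{-2+\varepsilon}/(2d)^{K(\varepsilon)}$ |

*Table 1: Upper and lower bounds on the critical width.*

The upper bound is a small variation of the known sampling argument.

**Theorem 3.1.** Every data set satisfies $m^*\le\lceil5\gamma_\star^{-2}\log(2n)\rceil$. This is achieved by $u_s=\bar v(w_s)$ for a bounded map $\bar v$ chosen before the initialization.

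Our main result is its converse. It has no dependence on $n$ and no assumption on the labels.

**Theorem 3.2.** Every $\delta$-separated data set satisfies
$$\gamma_\star\ge(2dm^*)^{-C/\delta^2}.$$

The statement is false for $\gamma$ and for $\gamma_I$ (Appendix G.1). Its exponent has the right order, so the separation cannot be dropped.

**Theorem 3.3.** For every $\delta\in(0,1/4]$ and all large $n$, there is a $\delta$-separated data set of $2n$ points in dimension $O(\log n)$ with
$$m^*\le Cn^{64\delta^2}\qquad\text{and}\qquad\gamma_\star\le C\delta^{-2}n^{-1/2}\log n.$$

For well-dispersed inputs we recover the exponent of the upper bound.

**Theorem 3.4.**

(a) For every $\varepsilon\in(0,1)$ there are $\theta>0$ and $K$ such that every $\theta$-dispersed data set satisfies
$$m^*\ge\gamma_\star^{-2+\varepsilon}(2d)^{-K}.$$

(b) For every $\alpha>0$ there is $c=c(\alpha)>0$ such that every $d^{-\alpha}$-dispersed data set satisfies
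$$m^*\ge c\min\{\gamma_\star^{-2}d^{-4},\ \exp(d^c)\}.$$

For example, draw $n$ uniform points on the sphere in dimension $d=\lceil\log^Cn\rceil$. With high probability they are $d^{-1/3}$-dispersed, and then $\gamma_\star^{-2}\le Cn\log^{3/2}n$ by (5) below. Theorems 3.1 and 3.4(b) give $m^*=\gamma_\star^{-2}$ up to $\mathrm{polylog}(n)$ factors *for each of the $2^n$ labelings*.

Munteanu et al. (2022) prove a quadratic lower bound only for a separator of the form $u_s=\bar v(w_s)$, and beat it adaptively in the plane. Theorem 3.4 shows that on well-dispersed inputs no adaptive separator has a substantially better exponent than the best separator of that form. It also applies to explicit labelings such as parity (Appendix G.3).

Finally, if the network must tolerate small perturbations, the converse holds for the original margin and for arbitrary inputs.

**Corollary 3.5.** Let $\rho\in(0,1]$. Suppose that with probability at least $1/2$ there are $u_1,\dots,u_m$ for which (1) remains true when $x_i$ is replaced by any unit vector within angle $\rho$ of it. Then
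$$\min\{\gamma^{-1},e^d\}\le(2dm)^{C/\rho^2}.$$

## 4 Technical Overview

### 4.1 From a Small Margin to an $\ell_1$ Inequality

If $\gamma_\star$ is small, duality gives a distribution on the data under which the labels barely correlate with a random neuron. Preconditioning makes the linear parts isotropic under this distribution, and separation forces it to be spread over many points.

Let $f$ be a separator with coefficients $U$. Its correlation with the labels equals its $\ell_1$ norm, so this norm is tiny compared with $\|U\|_F$. It remains to show that random neurons cannot cancel so well, for any choice of $U$.

### 4.2 Probing a Neuron

We read the coefficient of neuron $s$ off $f$ by correlating $f$ with the waves $e^{\mathrm i\tau\langle w_s,x\rangle}$, for $|\tau|\ge T$. On separated points these waves behave like independent random phases, so they barely respond to the other neurons.

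They do respond to neuron $s$. Its gate cuts a measure off at zero, so the response is a bounded analytic function of $\tau$ in a half-plane. Such a function cannot be large at an interior point and tiny on half of the boundary. This gives Theorem 3.2.

### 4.3 The Quadratic Rate

That argument loses powers of $m$ in two places. The neurons share low-frequency components, which we remove by a spectral projection. Also, bounding each probe separately by $\|f\|_1$ is wasteful. On well-dispersed points the waves have good higher moments and remain bounded after projection, and Maurey's method then bounds all probes together.

## 5 Discussion

On separated data, the preconditioned margin is both sufficient and necessary for training at small width from a coupled initialization. The lower bounds concern the regime in which the gates stay fixed. They do not restrict networks whose gates move. The upper bound controls the width only, and the number of iterations may depend on the conditioning of $A$.

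We have not determined the right power of $d$ in Theorem 3.4, so our bounds match up to logarithms only in polylogarithmic dimension. It would also be interesting to know whether the exponent $2$ is attained at some fixed $\theta>0$.

# Appendix

## A Probability Tools

**Lemma A.1 (Standard tail bounds).** Let $t>0$.

1. If $\Lambda$ is $L$-Lipschitz, then $\Pr[\Lambda(w)>\mathbb E\Lambda(w)+t]\le e^{-t^2/(2L^2)}$.
2. A function of $k$ independent variables with differences bounded by $2/k$ exceeds its mean by $t$ with probability at most $e^{-kt^2/2}$.
3. A binomial variable $X$ satisfies $\Pr[X>2\mathbb EX+t]\le e^{-t}$.

**Lemma A.2 (Pisier, 1986).** If $\Psi$ is a $C^1$ Lipschitz map from $\mathbb R^d$ to a Euclidean space and $p\ge2$, then
$$(\mathbb E\|\Psi(w)-\mathbb E\Psi(w)\|^p)^{1/p}\le C\sqrt p\,(\mathbb E\|\nabla\Psi(w)\|_F^p)^{1/p}.$$

**Lemma A.3 (Tropp, 2016).** Independent positive semidefinite $k\times k$ random matrices $X_s$ satisfy
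$$\mathbb E\Big\|\sum_sX_s\Big\|\le2\Big\|\sum_s\mathbb EX_s\Big\|+C\log(2k)\,\mathbb E\max_s\|X_s\|.$$

## B Upper Bounds on the Width and the Margin

*Proof of Theorem 3.1.* Assume $\gamma_\star>0$. Choose $A$ with $\gamma_A^2\ge\frac45\gamma_\star^2$, and put $z_i=Ax_i/\|Ax_i\|$. Let $F$ be the point of least $L^2$ norm in the convex hull of the functions $y_iz_ih_i$. Then $\|F(w)\|\le1$ everywhere and $\|F\|_{L^2}\ge\gamma_A$.

Put $X_i=y_i\langle F,z_i\rangle h_i$. Minimality gives $\mathbb EX_i\ge\|F\|_{L^2}^2$. Also $\mathbb EX_i^2\le\|F\|_{L^2}^2$ and $|X_i|\le1$. Since $e^t\le1+t+t^2$ on $[-1,1]$, we get $\mathbb Ee^{-X_i/2}\le1-\gamma_A^2/4$. Hence
$$\Pr\Big[\sum_sX_i(w_s)\le0\Big]\le e^{-m\gamma_\star^2/5}.$$
A union bound over $i$ proves the theorem with $\bar v=A^\top F$. ∎

For a probability vector $q$, write $F_q=\sum_iq_iy_ix_ih_i$ and $\Sigma_q=\sum_iq_ix_ix_i^\top$. The usual duality for margins says $\gamma_I=\min_q\|F_q\|_{L^2}$.

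**Lemma B.1.** For every $q$, we have $\gamma_\star\,\lambda_{\min}(\Sigma_q)\le\|F_q\|_{L^2}$.

*Proof.* Summing the constraints of Definition 2.3 with weights $q_i\|Ax_i\|$ gives $\gamma_A\sum_iq_i\|Ax_i\|\le\|A\|\|F_q\|_{L^2}$. If $e$ is a top right singular vector of $A$, then $\|Ax_i\|\ge\|A\||\langle e,x_i\rangle|\ge\|A\|\langle e,x_i\rangle^2$. ∎

## C Reduction to an $\ell_1$ Inequality

**Lemma C.1 (Isotropic certificate).** There is a probability vector $p$ with the following property. Let $V$ be the span of the points in its support and $r=\dim V$. For some isomorphism $A:V\to\mathbb R^r$, the vectors $z_i=Ax_i/\|Ax_i\|$ and the function $F=\sum_ip_iy_iz_ih_i$ satisfy
$$\sum_ip_iz_iz_i^\top=\frac Ir,\qquad\|F\|_{L^2}^2\le\frac{d\gamma_\star^2}r.$$

*Proof.* For square integrable $v:\mathbb R^d\to\mathbb R^d$ define the concave functions
$$c_i(v)=y_i\mathbb E[\langle v,x_i\rangle h_i]-\sqrt d\,\gamma_\star\|\langle v,x_i\rangle\|_{L^2}.$$
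Suppose that $c_i(v)>0$ for all $i$. Put $A_\eta=(\mathbb Evv^\top+\eta I)^{1/2}$. Then $\|A_\eta^{-1}v\|_{L^2}^2\le d$ and $\|A_\eta x_i\|^2=\|\langle v,x_i\rangle\|_{L^2}^2+\eta$. For small $\eta>0$, the function $A_\eta^{-1}v/\sqrt d$ therefore shows $\gamma_{A_\eta}>\gamma_\star$, which is impossible.

So the open convex set $\{t\in\mathbb R^n:\exists v\ \forall i\ t_i<c_i(v)\}$ misses the origin. It is closed under decreasing coordinates, so a separating hyperplane gives a probability vector $q$ with
$$\sum_iq_ic_i(v)\le0\quad\text{for all }v.\tag{2}$$

Discard the points with $q_i=0$, and let $V$ be the span of the others. Minimize $\sum_iq_i\|Ax_i\|$ over maps $A:V\to\mathbb R^r$ with $|\det A|=1$. The minimum exists because the objective is a norm. Differentiating along $e^{tS}A$, for symmetric traceless $S$, shows that $\sum_iq_i\|Ax_i\|z_iz_i^\top$ is a multiple of $I$. Rescale $A$ so that the numbers $p_i=q_i\|Ax_i\|$ sum to one. This gives the first claim.

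For the second, insert $v=A^\top F$ into (2) and use Cauchy–Schwarz:
$$\|F\|_{L^2}^2\le\sqrt d\,\gamma_\star\sum_ip_i\|\langle F,z_i\rangle\|_{L^2}\le\sqrt{d/r}\,\gamma_\star\|F\|_{L^2}.\qquad∎$$

From here through Appendix E, fix $m$, $d$, $\theta\in[0,1)$ and an integer $M\ge200md^2$.

**Definition C.2.** A *configuration* consists of $N\le2M$ unit vectors in $\mathbb R^d$ that are $\theta$-dispersed, and a matrix $Z\in\mathbb R^{N\times r}$, $1\le r\le d$, with orthonormal columns and with rows satisfying $\|Z_i\|^2\le\mu:=2r/M$. Put $H(w)=\mathrm{diag}(h_i(w))Z$ and $H_s=H(w_s)$.

We call $M$ *admissible* if, for every configuration, with probability at least $3/4$,
$$\Big\|\sum_{s=1}^mH_su_s\Big\|_1\ge13\sqrt{mr}\,\|U\|_F\quad\text{for all }U=(u_1,\dots,u_m)\in\mathbb R^{r\times m}.\tag{3}$$

**Lemma C.3.** If the data are $\theta$-dispersed and $M$ is admissible for $m=m^*$, then
$$\gamma_\star^{-2}\le CdM\Big(\frac{\log M}{1-\theta}\Big)^{3/2}.\tag{4}$$

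*Proof.* Suppose (4) fails for a large $C$. Take $p$, $z_i$ and $F$ from Lemma C.1.

**Step 1: the certificate is spread out.** We have
$$\|F\|_{L^2}^2=\sum_{i,j}p_ip_jy_iy_j\langle z_i,z_j\rangle\Big(\frac14+\frac{\arcsin\langle x_i,x_j\rangle}{2\pi}\Big).$$
Expand the arcsine. By the Schur product theorem, every power contributes a nonnegative amount. The coefficient of an odd power $D$ is at least $cD^{-3/2}$. Keeping only this power gives
$$\sum_ip_i^2\le CD^{3/2}\|F\|_{L^2}^2+\theta^D.\tag{5}$$
This holds for any probability vector $p$ and any unit vectors $z_i$. Choose an odd $D\le C\log M/(1-\theta)$ with $\theta^D\le M^{-2}$. Since (4) fails,
$$\sum_ip_i^2\le\frac1{100Mr},\qquad\|F\|_{L^2}^2\le\frac1M.$$

**Step 2: sampling.** Call $i$ heavy if $p_i>1/M$. The heavy indices have total weight at most $1/(100r)$. Put each other index into a set $S$ independently with probability $Mp_i$. Let $p_i'=p_i$ for heavy $i$, let $p'_i=1/M$ on $S$, and let $p'_i=0$ otherwise. Define
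$$F'=\sum_ip'_iy_iz_ih_i,\qquad\Sigma=\sum_{i\in S}z_iz_i^\top.$$
Both $\|F'-F\|_{L^2}^2$ and $\|\Sigma-\mathbb E\Sigma\|_F^2/M^2$ have expectation at most $1/M$. Fix $S$ for which both are at most $3/M$.

Then $\|F'\|_{L^2}^2\le8/M$. Since $M\ge200r^2$, the eigenvalues of $\Sigma$ lie in $[M/(2r),2M/r]$. In particular $|S|=\operatorname{tr}\Sigma\le2M$. So the points of $S$, with $Z_i=\Sigma^{-1/2}z_i$, form a configuration.

**Step 3: there is no separator.** With probability at least $3/4-1/10>1/2$, both (3) and $\sum_s\|F'(w_s)\|^2\le80m/M$ hold. Suppose that (1) has a solution on this event. Restricting it to $V$ gives a nonzero $U\in\mathbb R^{r\times m}$ such that $f_i=\sum_s\langle u_s,z_i\rangle h_i(w_s)$ has sign $y_i$ on the support of $p$. Hence
$$\sum_{i\in S}|f_i|\le M\sum_ip'_iy_if_i=M\sum_s\langle u_s,F'(w_s)\rangle\le\sqrt{80mM}\,\|U\|_F.$$
But (3), applied to $\Sigma^{1/2}U$, bounds the left side from below by $13\sqrt{mM/2}\,\|U\|_F$, which is larger. So separation has probability less than $1/2$, contradicting $m=m^*$. ∎

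## D Analysis: One Neuron

Fix a configuration and write $g_i=\langle w,x_i\rangle$. Let
$$T^2=\frac{4\log(16M)}{1-\theta},\qquad\mathrm d\omega(\tau)=\frac{2T}{\pi(T^2+\tau^2)}\mathbf 1[|\tau|\ge T]\,\mathrm d\tau.$$
Then $\omega$ is a probability measure. The *probe* $B=B(w)$ maps $\mathbb R^N$ to $L^2(\omega;\mathbb C^r)$, regarded as a real Hilbert space, by
$$(Bf)(\tau)=\sum_if_i\,e^{\mathrm i\tau g_i}Z_i.$$
The triangle inequality gives $\|Bf\|\le\sqrt\mu\,\|f\|_1$. For operators, $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

### D.1 The probe barely responds to fixed vectors

**Lemma D.1.** Let $\ell$ be a positive integer with $\ell=1$ or $4\ell\theta\le1$. For every fixed real matrix $Y$ with $N$ rows,
$$\mathbb E\|BY\|_F^{2\ell}\le(2\ell\mu\|Y\|_F^2)^\ell.$$

*Proof.* Fix $|\tau|\ge T$ and let $\xi_i=e^{\mathrm i\tau g_i}$. Consider the monomials $\xi^\nu$ of degree $\ell$. With $a=\nu-\nu'$, their Gram matrix has entries $\exp(-\tau^2\|\sum_ia_ix_i\|^2/2)$. We claim that its row sums are at most $2$.

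If $\ell=1$, the off-diagonal entries are at most $e^{-T^2(1-\theta)}\le1/N$. If $4\ell\theta\le1$, then $a$ has at most $2\ell$ nonzero entries, so $\|\sum_ia_ix_i\|^2\ge\|a\|^2/2$. A row sum is then at most
$$\Big(\sum_{j\in\mathbb Z}(8N)^{-j^2}\Big)^N\le2.$$

Consequently, for $b\in\mathbb R^N$,
$$\mathbb E\Big|\sum_ib_i\xi_i\Big|^{2\ell}\le2\sum_\nu\binom\ell\nu^2b^{2\nu}\le2\,\ell!\,\|b\|^{2\ell}\le(2\ell\|b\|^2)^\ell.$$
Apply this with $b_i=Y_{ij}Z_{ik}$. Sum over $j,k$ and integrate over $\tau$, using Minkowski's inequality in $L^\ell$. ∎

### D.2 The probe responds to its own neuron

Call $\sigma>0$ a *probe bound* if, for every configuration, with probability at least $1-1/(100m)$,
$$\|B(w)H(w)u\|\ge\sigma-\|B(w)Z\|_F\quad\text{for all unit }u\in\mathbb R^r.\tag{6}$$

**Lemma D.2.** The number $\sigma=\exp\big(-CT\sqrt{\log(2d)+\theta\log m}\big)$ is a probe bound.

*Proof.* Let $j=\lceil1/(2\mu)\rceil$. Since $r\le N\mu$, we have $50m\le j\le N\le8rj$. Let $\Lambda$ be the average of the $j$ largest values of $|g_i|$. Jensen's inequality gives
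$$e^{(\mathbb E\Lambda)^2/4}\le\frac1j\sum_i\mathbb Ee^{g_i^2/4}\le12r.$$
A signed average of $j$ of the points has squared norm at most $\theta+1/j$, so $\Lambda$ is $\sqrt{\theta+1/j}$-Lipschitz in $w$. By Lemma A.1, with the required probability,
$$\Lambda\le R:=C\sqrt{\log(2d)+\theta\log m}.$$
On this event, fewer than $1/(2\mu)$ indices have $|g_i|>R$.

Fix a unit vector $u$. The weights $\pi_i=\langle Z_i,u\rangle^2$ sum to one and are at most $\mu$. So the indices with $|g_i|\le R$ carry weight at least $1/2$. Define
$$\Phi_+(\tau)=\sum_{g_i>0}\pi_ie^{\mathrm i\tau g_i},\qquad\Phi_-(\tau)=\sum_{g_i\le0}\pi_ie^{\mathrm i\tau g_i}.$$
Both $\Phi_+(\tau)$ and $\Phi_-(-\tau)$ are analytic and bounded by $1$ in the upper half-plane. One of them, call it $\Phi$, satisfies $\Phi(\mathrm iT)\ge e^{-TR}/4$.

The subharmonic function $\log|\Phi|$ is nonpositive, so it is at most its Poisson integral. The Poisson measure of the point $\mathrm iT$ equals $\omega/2$ on $\{|\tau|\ge T\}$. Therefore
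$$\log\Phi(\mathrm iT)\le\tfrac12\int\log|\Phi|\,\mathrm d\omega\le\tfrac12\log\|\Phi\|_{L^2(\omega)}.$$
As $\omega$ is symmetric, one of $\Phi_\pm$ has norm at least $e^{-2TR}/16$. Finally, $\Phi_+=u^\top BHu$ and $\Phi_++\Phi_-=u^\top BZu$. In both cases $\|BHu\|\ge e^{-2TR}/16-\|BZ\|_F$. ∎

The next lemma is used only for Theorem 3.4(b).

**Lemma D.3.** For every integer $k\ge1$ there is $C_k$ such that $\sigma=1/(C_kT^k)$ is a probe bound whenever
$$T\ge C_k\qquad\text{and}\qquad C_kT^{3k}\sqrt{d\theta^k+2d^2/M}\le1.$$

*Proof.* Consider the Schwartz functions $\varphi(t)=\int e^{\mathrm i\tau t}\hat\varphi(\tau)\,\mathrm d\tau$ with $\hat\varphi\in C_c^\infty(1,2)$. They satisfy
$$\varphi^{(j)}(0)=\int(\mathrm i\tau)^j\hat\varphi\,\mathrm d\tau,\qquad\int_0^\infty t^j\varphi\,\mathrm dt=j!\int(-\mathrm i\tau)^{-j-1}\hat\varphi\,\mathrm d\tau.$$
Distinct powers of $\tau$ are linearly independent. So there are such functions $\varphi_0,\dots,\varphi_{k-1}$ whose derivatives of orders $0,\dots,k$ vanish at zero, and with $\int_0^\infty t^j\varphi_a\,\mathrm dt=\mathbf 1[a=j]$ for $j<k$.

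As $T\to\infty$, the matrix with entries $\int_0^\infty t^j\varphi_a(t)e^{-t^2/(2T^2)}\mathrm dt$ tends to the identity. For large $T$ we can therefore choose $\varphi=\sum_ac_a\varphi_a$ with $c_a=O_k(T^k)$ such that
$$\psi(t)=\varphi(Tt)\mathbf 1[t>0]$$
satisfies $\mathbb E[\psi(g)g^j]=\mathbb Eg^j$ for $0\le j<k$ and $g\sim\mathcal N(0,1)$. The function $\psi$ is $C^k$, with $\|\psi^{(k)}\|_\infty=O_k(T^{2k})$. We have $\mathbb E\psi(g)=1$, and Gaussian integration by parts gives $\mathbb E\psi^{(j)}(g)=0$ for $1\le j<k$.

Let $\Psi(w)=\sum_i\psi(g_i)Z_iZ_i^\top$. Then $\mathbb E\Psi=I$ and $\mathbb E\nabla^j\Psi=0$ for $1\le j<k$. Moreover,
$$\|\nabla^k\Psi\|_F^2\le\|\psi^{(k)}\|_\infty^2\sum_{i,j}\langle Z_i,Z_j\rangle^2|\langle x_i,x_j\rangle|^k\le\|\psi^{(k)}\|_\infty^2(r\theta^k+r\mu).$$
Apply Lemma A.2 $k$ times with $p=T^2$. For large $C_k$, the hypothesis bounds the $L^p$ norm of $\|\Psi-I\|_F$ by $1/(2e)$. Hence $\|\Psi-I\|_F\le1/2$, except with probability $e^{-T^2}\le1/(100m)$.

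On this event, every unit vector $u$ satisfies
$$\tfrac12\le\|\Psi u\|=\Big\|\int_1^2(BHu)(T\tau)\,\hat\varphi(\tau)\,\mathrm d\tau\Big\|\le O_k(T^k)\,\|BHu\|,$$
because $\omega$ has density at least $c/T$ on $[T,2T]$. ∎

## E Analysis: Many Neurons

Let $\sigma$ be a probe bound and write $B_s=B(w_s)$. With probability at least $0.99$, inequality (6) holds for all of $w_1,\dots,w_m$.

### E.1 Separated inputs

**Lemma E.1.** If $\sigma^2M\ge1600m^2d^2$, then $M$ is admissible.

*Proof.* Let $X^2=\sum_s\|B_sZ\|_F^2+\sum_{s\ne t}\|B_sH_t\|_F^2$. Independence and Lemma D.1 give $\mathbb EX^2\le2\mu rm^2=4m^2r^2/M$. So $X\le\sigma/4$ with probability at least $0.9$.

Assume this and (6) for all $s$, and let $f=\sum_tH_tu_t$. Splitting the block operator $(B_sH_t)_{s,t}$ into its diagonal and off-diagonal parts gives
$$\frac\sigma2\|U\|_F\le(\sigma-2X)\|U\|_F\le\Big(\sum_s\|B_sf\|^2\Big)^{1/2}\le\sqrt{m\mu}\,\|f\|_1.$$
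Since $\sigma\sqrt M\ge40mr$, this implies (3). ∎

### E.2 Well-dispersed inputs

**Lemma E.2.** Let $G,G_1,\dots,G_m$ be i.i.d. linear maps from $\mathbb R^N$ to a Hilbert space, with $\|Ge_i\|\le1$ for all $i$. With probability at least $0.99$, every $f\in\mathbb R^N$ satisfies
$$\sum_s\|G_sf\|^2\le Cm\,\mathbb E\|Gf\|^2+C\log^3(2mN)\|f\|_1^2.$$

*Proof.* Let $t$ range over the values $2^{-j}$ with $0\le j\le\lceil\log_2m\rceil$. Let $\mathcal V_t$ be the set of averages of $k=\lceil8t^{-2}\log(3m)\rceil$ signed basis vectors, so that $|\mathcal V_t|\le(2N)^k$. By Lemma A.1(3) and a union bound, with probability at least $0.99$, for all $t$ and all $v\in\mathcal V_t$,
$$\#\{s:\|G_sv\|>2t\}\le2m\Pr[\|Gv\|>2t]+Ct^{-2}\log^2(2mN).$$

Assume this event and let $\|f\|_1=1$. Let $v$ be the average of $k$ independent signed basis vectors with mean $f$. For any fixed value of $G$ we have $\mathbb E_v\|G(v-f)\|\le k^{-1/2}\le t/2$. Lemma A.1(2) then gives $\Pr_v[\|G(v-f)\|>t]\le1/(3m)$.

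By a union bound and Markov's inequality, some $v\in\mathcal V_t$ satisfies both $\max_s\|G_s(v-f)\|\le t$ and $\Pr_G[\|G(v-f)\|>t]\le1/m$. It follows that
$$\#\{s:\|G_sf\|>3t\}\le2m\Pr[\|Gf\|>t]+Ct^{-2}\log^2(2mN).$$
Multiply by $t^2$ and sum over $t$. The lemma follows because, for $a\in[0,1]$,
$$a^2\le\frac9m+36\sum_tt^2\mathbf 1[a>3t],\qquad\sum_tt^2\mathbf 1[a>t]\le\frac43a^2.\qquad∎$$

**Lemma E.3.** Let $\ell$ be a positive integer with $4\ell\theta\le1$. If $\sigma^2M\ge C\ell M^{2/\ell}md^2\log^3M$ for a large enough $C$, then $M$ is admissible.

*Proof.* Put $b^2=2\ell\mu M^{2/\ell}$ and $\eta=b\sqrt{mr}\log^{3/2}M$. The hypothesis makes $\eta/\sigma$ as small a constant as we wish. For fixed $Y$, Lemma D.1 gives
$$\Pr[\|BY\|_F>b\|Y\|_F]\le M^{-2},\qquad\mathbb E\max_s\|B_sY\|_F^2\le b^2\|Y\|_F^2.\tag{7}$$

**Step 1: projection.** The matrix $\mathbb EHH^\top$ has trace at most $r$. Let $P$ project onto its eigenspaces with eigenvalue above $1/m$, and let $Q=I-P$. Then $\|P\|_F^2\le mr$. Since $\|H_s\|\le1$, Lemma A.3 gives
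$$\mathbb E\|[QH_1,\dots,QH_m]\|^2\le C\log M.\tag{8}$$

**Step 2: diagonal blocks.** By (7), except with probability $m(N+2)/M^2\le0.02$, we have for all $s$ and $i$
$$\|B_sZ\|_F\le\eta,\qquad\|B_sP\|_F\le\eta,\qquad\|B_sQe_i\|\le b.\tag{9}$$
Together with (6), this gives $\|B_sQH_su\|\ge(\sigma-2\eta)\|u\|$.

**Step 3: off-diagonal blocks.** Let $O$ have blocks $B_sQH_t$ for $s\ne t$, and zero diagonal blocks. We use the standard decoupling identity $O=4\mathbb E_JO_J$, where $J\subseteq[m]$ is uniform and $O_J$ keeps only the blocks with $s\in J$ and $t\notin J$.

Fix $J$ and condition on $Y=[QH_t]_{t\notin J}$, which has $\|Y\|_F^2\le mr$. We have $\|O_J\|^2=\|\sum_{s\in J}Y^\top B_s^*B_sY\|$, and $\mathbb EB^*B\preceq2\mu I$ by Lemma D.1. So Lemma A.3 and (7) give
$$\mathbb E\big[\|O_J\|^2\mid Y\big]\le4m\mu\|Y\|^2+Cb^2mr\log M.$$
By (8), it follows that $\mathbb E\|O\|\le C\eta$.

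**Step 4: conclusion.** Apply Lemma E.2 to $G=BQ/b$, replaced by zero whenever one of its columns has norm above $1$. With probability at least $3/4$, its conclusion holds together with (6) for all $s$, with (9), and with the bounds $\|O\|\le C\eta$ and $\|[QH_s]_s\|^2\le C\log M$ from Markov's inequality. For $f=\sum_tH_tu_t$ we then get
$$\begin{aligned}(\sigma-C\eta)\|U\|_F&\le\Big(\sum_s\|B_sQf\|^2\Big)^{1/2}\\&\le C\sqrt{m\mu}\,\|Qf\|+Cb\log^{3/2}M\,\|f\|_1\\&\le C\eta\|U\|_F+\frac{C\eta}{\sqrt{mr}}\|f\|_1.\end{aligned}$$
For small enough $\eta/\sigma$ this gives (3). ∎

## F Proofs of the Lower Bounds

For separated data, (5) gives $\gamma_I>0$, so $m^*$ is finite. In the first three proofs put $m=m^*$.

*Proof of Theorem 3.2.* Let $\theta=1-\delta^2/2$ and $M=\lceil(2md)^{K/(1-\theta)}\rceil$, where $K$ is a large absolute constant. Then
$$T^2\le\frac{8\log M}{1-\theta},\qquad\log(2d)+\theta\log m\le\frac{(1-\theta)\log M}K.$$
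Lemma D.2 gives a probe bound $\sigma\ge M^{-C/\sqrt K}\ge M^{-1/4}$. So $\sigma^2M\ge\sqrt M\ge1600m^2d^2$, and $M$ is admissible by Lemma E.1. Since $1/(1-\theta)\le\log M$, Lemma C.3 gives $\gamma_\star^{-2}\le CdM\log^3M\le M^2$. ∎

*Proof of Theorem 3.4(a).* Let $\theta=1/(4\ell)$ and $M=\lceil m^{1+\varepsilon/4}(2d)^K\rceil$. Here the integer $\ell$ is large in terms of $\varepsilon$, and $K\ge1/\theta$ is large in terms of $\ell$. Then $2d\le M^\theta$ and $m\le M^{1-\varepsilon/5}$. Lemma D.2 gives $\sigma\ge M^{-C\sqrt\theta}$. Thus
$$\frac{\sigma^2M}{M^{2/\ell}md^2}\ge M^{\varepsilon/5-2C\sqrt\theta-10\theta}\ge M^{\varepsilon/10}\ge C\ell\log^3M.$$
Lemmas E.3 and C.3 give $\gamma_\star^{-2}\le M^{1+\varepsilon/5}$. Raising this to the power $1-\varepsilon/2$ yields
$$\gamma_\star^{-2+\varepsilon}\le M^{1-\varepsilon/4}\le m(2d)^{K+1}.\qquad∎$$

*Proof of Theorem 3.4(b).* Let $\theta=d^{-\alpha}$, $k=\lceil2/\alpha\rceil$ and $c_0=1/(8k+32)$. By taking $c\le c_0$ small, we may assume that $d$ is large in terms of $\alpha$ and that $m\le\exp(d^{c_0})$. Put $M=\lceil md^{5/2}\rceil$ and $\ell=\lceil\log M\rceil$. Then $\log M\le2d^{c_0}$ and $4\ell\theta\le1$.

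We have $T^{3k}=O_k(d^{3/16})$ and $d\theta^k+2d^2/M\le3d^{-1/2}$. So Lemma D.3 applies and gives $\sigma^{-2}=O_k(\log^kM)$. The hypothesis of Lemma E.3 reduces to $d^{1/2}\ge C'_k\log^{k+4}M$, which holds for large $d$. Lemma C.3 now gives
$$\gamma_\star^{-2}\le Cmd^{7/2}\log^{3/2}M\le md^4.\qquad∎$$

*Proof of Corollary 3.5.* Let $n'=\lfloor\min\{\gamma^{-1},e^{d/20}\}\rfloor$. We may assume $n'\ge Cd^2\rho^{-4}$ for a large $C$, since otherwise the claim is immediate. In particular, $d$ is large.

Choose $q$ with $\|F_q\|_{L^2}^2=\gamma_I^2\le\gamma\le1/n'$. Draw $n'$ labeled points independently: pick $i\sim q$, move $x_i$ by the angle $\rho$ in a uniformly random tangent direction $\xi$, and keep the label $y_i$. Give this sample uniform weights $q'$. We check three properties.

*Correlation.* The kernel $\kappa(t)=t(\frac14+\frac{\arcsin t}{2\pi})$ is positive semidefinite on the sphere. So it is a nonnegative combination of the normalized Gegenbauer polynomials $P_j$, each of which is positive semidefinite. Perturbing both arguments independently multiplies the $j$-th term by $P_j(\cos\rho)^2\le1$. Hence the mean of $F_{q'}$ has norm at most $\|F_q\|_{L^2}$, and $\mathbb E\|F_{q'}\|_{L^2}^2\le2/n'$.

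*Covariance.* We have $\mathbb E\Sigma_{q'}\succeq c\rho^2I/d$ and $\mathbb E\|\Sigma_{q'}-\mathbb E\Sigma_{q'}\|_F^2\le1/n'$.

*Separation.* The inner product of $\xi$ with a fixed unit tangent vector exceeds $1/2$ in absolute value with probability at most $2e^{-(d-1)/8}$. By Cauchy–Schwarz and a union bound, the sample is $(1-\frac34\sin^2\rho)^{1/2}$-dispersed, except with probability $n'^2e^{-(d-1)/8}\le0.1$.

By Markov's inequality and Lemma B.1, some sample is $c\rho$-separated and has preconditioned margin at most $Cd/(\rho^2\sqrt{n'})$. Its critical width is at most $m$ by hypothesis. Theorem 3.2 gives $n'\le(2dm)^{C/\rho^2}$, and the claim follows. ∎

## G Examples

### G.1 Example 1: Labels in a faint coordinate

Take any separated unit vectors $c_1,\dots,c_n\in\mathbb R^{d-1}$ and let $q$ be uniform. Random labels give $\mathbb E\|F_q\|_{L^2}^2=1/(2n)$, so we can fix labels with at most this value. Let $x_i$ be the normalization of $(c_i,\eta y_i)$.

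For small $\eta>0$, continuity gives $\gamma\le\gamma_I\le n^{-1/2}$, and the separation is almost unchanged. On the other hand, take $v=e_d$ and $A=\mathrm{diag}(1,\dots,1,t)$ with $t\to\infty$. This shows $\gamma_\star\ge1/2$, so $m^*=O(\log n)$. Thus Theorem 3.2 needs the preconditioner.

### G.2 Example 2: Two clusters

*Proof of Theorem 3.3.* Let $k=\lceil C\log n\rceil$. Choose $c_1,\dots,c_n\in\{\pm k^{-1/2}\}^k$ that are $\frac12$-dispersed and such that the vectors $(1,\sqrt kc_i)$ have second moment matrix at least $I/2$. For large $n$, a random choice works by the Hoeffding and Chebyshev inequalities.

Put $a_i=(\sqrt{1-4\delta^2},\,2\delta c_i)\in\mathbb R^{k+1}$. The data are the normalizations of
$$(a_i,\ \eta y_ie_1)\ \text{ with label }y_i,\qquad(\eta y_i'e_1,\ a_i)\ \text{ with label }y_i'.$$

At $\eta=0$ the points are $2\delta$-separated, and the uniform $q$ has $\lambda_{\min}(\Sigma_q)\ge\delta^2/k$. As in Example 1, fix labels with $\|F_q\|_{L^2}^2\le1/(4n)$. For small $\eta>0$ the points are $\delta$-separated, and Lemma B.1 gives the bound on $\gamma_\star$.

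Write $w=(g,\xi,g',\xi')$ with $g,g'\in\mathbb R$, and let $t=\sqrt{2\log(4n)}$. With probability at least $1/4$, all of $|\langle\xi,c_i\rangle|$ and $|\langle\xi',c_i\rangle|$ are at most $t$. If also $g>4\delta t$ and $g'<-4\delta t$, then at $\eta=0$ the gate is open on the whole first cluster and closed on the whole second one. Since $\Pr[g>s]\ge ce^{-s^2}$, such a gate has probability at least $cn^{-64\delta^2}$. This persists for small $\eta$, and the same holds with the clusters exchanged.

Among $Cn^{64\delta^2}$ pairs, both kinds of gate occur with probability at least $1/2$. Give one gate of the first kind the coefficient $(0,e_1)$, one of the second kind $(e_1,0)$, and all others zero. This solves (1). ∎

### G.3 Example 3: Parity labels on the hypercube

Munteanu et al. (2022) show that parity has positive margin when $d$ is even. We show that on random vertices it needs nearly as many neurons as there are points.

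Draw $n$ uniform points from $\{\pm d^{-1/2}\}^d$, where $Cd^2\le n\le e^{c(\varepsilon)d}$, and label them by parity. For two independent points,
$$\mathbb E[yy'\langle x,x'\rangle^j]=j!\,d^{-j}\,[t^j]\sinh^dt\le2^{1-d}.$$
Indeed, $\sinh^d$ is dominated coefficientwise by each $\sinh^{d-2l}\cosh^{2l}$, and these account for $2^{d-1}$ terms in the expansion of $(\sinh t+\cosh t)^d=e^{dt}$.

The kernel $\kappa$ has nonnegative Taylor coefficients that sum to $1/2$. So the uniform $q$ satisfies $\mathbb E\|F_q\|_{L^2}^2\le1/(2n)+2^{-d}$. With probability at least $0.9$, the sample is $\theta(\varepsilon)$-dispersed, $\lambda_{\min}(\Sigma_q)\ge1/(2d)$, and $\|F_q\|_{L^2}\le C/\sqrt n$. Lemma B.1 and Theorem 3.4(a) then give
$$m^*\ge n^{1-\varepsilon}(2d)^{-K(\varepsilon)}.$$
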